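# Conditioning on the Neighborhood Simplifies the Proof of Local Output Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The local output consistency theorem of Gao et al. (NeurIPS 2023) bounds the mean output difference of two classifiers near a sample in terms of the local sample density. Its published proof uses four lemmas, including a vector contraction inequality for Rademacher complexity. We give a half-page proof from first principles. It applies to any given pair of models from arbitrary classes, has the absolute constant 4, and removes the first of the two error terms. We also treat the stronger reading in which the weights may depend on the sample. For arbitrary classes this reading is false, even with one parameter per model. We prove it for all networks with finite-precision weights, and for all classes satisfying the complexity estimate on which the published proof relies.

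## 1 Introduction

An adversarial example built for one classifier often fools another, and the data distribution helps to explain when this happens. Zhu et al. [3] studied transferability from this viewpoint. For targeted attacks, Gao et al. [1] proposed moving inputs towards the *High-Sample-Density-Regions* (HSDR) of the target class. Their main justification is the local output consistency theorem [1, Theorem 1]. It says that two models whose outputs agree on average over the samples in a ball also agree in expectation over that ball, up to an error that decays with the local sample density.

**Findings and arguments.** The density enters the problem only through the number $m$ of target-class samples in the ball. Once the center and the indices of these samples are known, the $m-1$ samples other than the center are independent draws from the local distribution. The difference of two softmax outputs has $K$ coordinates, each in $[-1,1]$. The theorem therefore reduces to a tail bound for $K$ sums of bounded independent variables. The size of the model classes matters only if the weights are chosen after seeing the sample, and then it cannot be left unrestricted.

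**Related works.** The proof in [1] combines symmetrization, two applications of McDiarmid's inequality, both directions of the Khintchine–Kahane inequality, and the $\ell_\infty$ contraction inequality of Foster and Rakhlin [4]. The last of these rests on chaining and fat-shattering estimates. The extended version [2] restates the theorem and refers to [1] for its proof. We know of no other proof.

The ingredients used here are classical. The closest argument is that of Chaudhuri and Dasgupta [5], who control the average label in a nearest-neighbor ball by conditioning and then applying Hoeffding's inequality [7]. Balsubramani et al. [6] give uniform bounds for empirical conditional probabilities over VC classes. For sample-dependent weights we use the union bound of Occam's razor arguments [8] and, as [1] does, bounded differences [9] with symmetrization. Our counterexample adapts the familiar sinusoidal class of infinite VC dimension [10]. None of these results is assumed: what we need from them is proved in Appendix A.

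This note makes two contributions:

- It proves the local output consistency theorem, with a smaller bound, by one conditioning step and one elementary tail estimate (Section 2.1).
- It shows that the version for sample-dependent weights needs a restriction on the classes, locates the corresponding gap in [1], and gives short proofs under such restrictions (Section 2.2).

The separate results of [1] on optimization and easy samples are not considered.

## 2 Main conclusions

Let $S=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d. sample from $\mathcal X\times[K]$, where $\mathcal X\subseteq\mathbb R^d$. Let $\mathcal D_{x\mid j}$ be the law of $x$ given $y=j$. For $a=1,2$, let $\{f_{w_a}:w_a\in\mathcal W_a\}$ be a class of measurable maps $\mathcal X\to\mathbb R^K$. We write $f^{\mathcal S}$ for the softmax of $f$, and $f^{\mathcal S_k}\in[0,1]$ for its $k$-th coordinate.

Fix a class $j$, a radius $r>0$, a confidence parameter $\delta\in(0,1)$ and any index $i_0\in[n]$. All probabilities are conditional on $y_{i_0}=j$. The center is the sample $x_0=x_{i_0}$, and $\mathcal B$ is the closed Euclidean ball of radius $r$ around it.

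**Definition 1 (Local sample density [1]).** Put
$$
\mathcal I=\{i:y_i=j,\ x_i\in\mathcal B\},\qquad m=|\mathcal I|\ge1,\qquad \rho=\rho_{(j,x_0,r)}=\frac{m}{\operatorname{vol}\mathcal B}.
$$

Let $Q$ be $\mathcal D_{x\mid j}$ conditioned on $\mathcal B$. It is defined almost surely, because $x_0$ almost surely lies in the support of $\mathcal D_{x\mid j}$. Expectation under $Q$ is written $\mathbb E[\,\cdot\mid x\in\mathcal C_{(j,x_0,r)}]$ in [1]. For a pair $w=(w_1,w_2)$ in $\mathcal W=\mathcal W_1\times\mathcal W_2$, define
$$
g_w=f^{\mathcal S}_{w_1}-f^{\mathcal S}_{w_2},\qquad
\mu_w=\mathbb E_{x\sim Q}\,g_w(x),\qquad
\hat\mu_w=\frac1m\sum_{i\in\mathcal I}g_w(x_i).
$$
A superscript $k$ denotes a coordinate. Finally, let $L=\log(2K/\delta)$.

### 2.1 Output Consistency of a Given Pair of Models

In this notation, Theorem 1 of [1] asserts that, with probability at least $1-\delta$, the hypothesis
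$$
\|\hat\mu_w\|_\infty\le\gamma \tag{1}
$$
implies
$$
\|\mu_w\|_\infty\le\mathcal O(T_1+T_2)+\gamma, \tag{2}
$$
where
$$
T_1=\sqrt{\frac{Kd^{d/2}}{\rho\,2^dr^d}}\,\log^2\!\left(r^d\sqrt\rho\right),\qquad
T_2=\sqrt{\frac{d^{d/2}\log(2K/\delta)}{\rho\,2^{d+1}r^d}} .
$$
We prove the following sharper form in Appendix A.1.

**Theorem 1 (Local output consistency).** *Let the two classes be arbitrary, and let $w\in\mathcal W$. With probability at least $1-\delta$, conditionally on $(x_0,\mathcal I)$ and hence also unconditionally,*
$$
\|\mu_w-\hat\mu_w\|_\infty\le\sqrt{\frac{2L+4}{m}}\le4T_2. \tag{3}
$$
*On this event, (1) implies $\|\mu_w\|_\infty\le4T_2+\gamma$, and therefore (2).*

**Remark.** The explicit bound at the end of the proof in [1] has $6T_2$ in addition to its first term. The event in (3) does not involve $\gamma$, so $\gamma$ may depend on the sample. As in [1], the guarantee is for each center. Replacing $\delta$ by $\delta/n$ makes it simultaneous over all centers.

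### 2.2 Output Consistency of Models Chosen from the Sample

The statement in [1] does not say whether $w$ may depend on $S$. However, its Lemma 1 is claimed uniformly over each class, and its application concerns trained networks. We therefore treat this reading as well. It involves the following quantity, which is also used in [1].

**Definition 2 (Worst-case local Rademacher complexity).** With independent uniform signs $\sigma_i$, and points $z_i$ ranging over the class-$j$ inputs in $\mathcal B$, put
$$
R_m=\max_{a\in\{1,2\},\ k\in[K]}\ \sup_{z_1,\dots,z_m}\ \mathbb E_\sigma\sup_{w_a\in\mathcal W_a}\Big|\sum_{i=1}^m\sigma_if_{w_a}^{\mathcal S_k}(z_i)\Big|.
$$
As usual, suprema are assumed to be measurable.

The proof of Lemma 1 in [1] observes that $\mathbb E_\sigma|\sum_i\sigma_if^{\mathcal S_k}(z_i)|\le\sqrt m$ for each single $f$, and infers that $R_m\le\sqrt m$. (The bound is printed there as $\sqrt n$ and used as $\sqrt m$.) This inference exchanges a supremum with an expectation. The next proposition shows that no other argument can give the uniform statement for arbitrary classes.

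**Proposition 1.** *Let $d=r=j=1$ and $K=2$. Suppose that class 1 has positive probability and that $\mathcal D_{x\mid1}$ is uniform on $[0,1]$. Consider the classes*
$$
f_{w_1}(x)=(w_1,\,0),\qquad f_{w_2}(x)=(\cos2\pi w_2x,\,0),\qquad w_1,w_2\in\mathbb R.
$$
*For every sample there is a pair $w$ with $\hat\mu_w=0$ and $\|\mu_w\|_\infty>1/10$.*

In this example $\rho=m/2\to\infty$ almost surely as $n\to\infty$, so $T_1+T_2\to0$. Thus (2) fails for sample-dependent weights with $\gamma=0$, even if the hidden constant may depend on the classes and the distribution.

For ordinary networks, the uniform statement follows directly from Theorem 1.

**Corollary 1 (Trained models).** *Let $\varepsilon\ge0$, and let $\mathcal N\subseteq\mathcal W$ be a set of $N$ pairs. Both may depend on $m$. Suppose that every $w\in\mathcal W$ has some $v\in\mathcal N$ with $\sup_x\|g_w(x)-g_v(x)\|_\infty\le\varepsilon$. Then, with probability at least $1-\delta$,*
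$$
\sup_{w\in\mathcal W}\|\mu_w-\hat\mu_w\|_\infty\le2\varepsilon+\sqrt{\frac{2\log N}{m}}+4T_2.
$$

**Remark.** If the weights of two fixed architectures occupy $B$ bits in total, take $\mathcal N=\mathcal W$ and $\varepsilon=0$. Since $N\le2^B$, the bound is at most $(4+2\sqrt B)T_2$, whatever the training algorithm.

For real weights, suppose that $\mathcal W\subseteq[-1,1]^p$ and that $w\mapsto g_w(x)$ is $\Lambda$-Lipschitz in the $\ell_\infty$ norms for every $x$. Cut the cube into $\lceil2\Lambda\sqrt m\rceil^p$ equal subcubes, and choose one pair from each subcube that meets $\mathcal W$. This gives $\varepsilon=m^{-1/2}$, so the excess over $4T_2$ is $\mathcal O\big(\sqrt{p\log(2+\Lambda m)/m}\big)$. That is $o(T_1)$ as $m\to\infty$. Hence (1) implies (2) uniformly in $w$, with a constant depending on $p,\Lambda,d,r$.

The proof of Theorem 1 also extends to every pair of classes for which the estimate claimed in [1] is true.

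**Theorem 2 (Uniform local output consistency).** *For arbitrary classes, with probability at least $1-\delta$,*
$$
\sup_{w\in\mathcal W}\|\mu_w-\hat\mu_w\|_\infty\le\frac{4R_m}{m}+4T_2.
$$
*If $R_m\le A\sqrt m$, the right side is at most $(4+7A)T_2$.*

**Remark.** Thus (1) implies (2) for all $w$ simultaneously whenever $R_m/m=\mathcal O(T_1+T_2)$. The estimate claimed in [1] is the case $A=1$, where the term $T_1$ is again unnecessary.

## 3 Conclusion

For a given pair of models, local output consistency follows from a tail bound for an average of bounded, conditionally independent vectors. For models chosen from the sample it requires a restriction on the classes. Finite precision, bounded Lipschitz parametrization and a Rademacher bound each suffice, and none of these cases needs a contraction inequality.

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

Given $x_0$, the other $n-1$ samples are still i.i.d. Prescribing $\mathcal I$ prescribes, for each of them separately, whether it lies in $\mathcal B\times\{j\}$, so they remain independent. Hence, given $(x_0,\mathcal I)$, the $\ell=m-1$ points indexed by $\mathcal I\setminus\{i_0\}$ are i.i.d. with law $Q$. Call them $z_1,\dots,z_\ell$. We work under this conditioning.

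Let $Y$ be a random variable with values in an interval of length 2, and put $\psi(\lambda)=\log\mathbb Ee^{\lambda(Y-\mathbb EY)}$. Then $\psi(0)=\psi'(0)=0$. Moreover, $\psi''(\lambda)$ is the variance of $Y$ under the law reweighted in proportion to $e^{\lambda Y}$. This variance is at most 1, because $Y$ stays within 1 of the midpoint of the interval. We obtain Hoeffding's lemma:
$$
\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/2}. \tag{4}
$$

By (4) and independence, each of the $2K$ sums $Z=\pm\sum_{i=1}^{\ell}(g_w^k(z_i)-\mu_w^k)$ satisfies $\mathbb Ee^{\lambda Z}\le e^{\ell\lambda^2/2}$. Markov's inequality with $\lambda=\sqrt{2L/\ell}$ gives
$$
\mathbb P\big(Z>\sqrt{2\ell L}\big)\le e^{-L}=\frac{\delta}{2K}. \tag{5}
$$
If $\ell=0$, then $Z=0$ and (5) is trivial.

So with probability at least $1-\delta$, all $2K$ sums are at most $\sqrt{2\ell L}$. The center contributes $\|g_w(x_0)-\mu_w\|_\infty\le2$. By Cauchy–Schwarz and $1+\ell=m$,
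$$
m\|\hat\mu_w-\mu_w\|_\infty\le2+\sqrt{2\ell L}\le\sqrt{m(4+2L)}. \tag{6}
$$
This is the first inequality in (3).

Finally, $\mathcal B$ contains a cube of side $2r/\sqrt d$, so $m\ge\rho\,2^dr^d/d^{d/2}$. Also $L\ge\log2>2/3$, so $2L+4\le8L$. Therefore
$$
\sqrt{\frac{2L+4}{m}}\le4\sqrt{\frac{L}{2m}}\le4T_2. \tag{7}
$$
The last assertion of the theorem follows from the triangle inequality. ∎

### A.2 Proof of Proposition 1

The ball $\mathcal B$ contains $[0,1]$, so $Q$ is uniform on $[0,1]$. We use Dirichlet's pigeonhole argument. Partition $[0,1)^m$ into $6^m$ cubes of side $1/6$. Among the points $(tx_i\bmod1)_{i\in\mathcal I}$ for $t=0,1,\dots,6^m$, two lie in the same cube. The difference of their values of $t$ is an integer $q\ge1$ such that $qx_i$ is within $1/6$ of an integer for every $i\in\mathcal I$. Hence $\cos2\pi qx_i\ge1/2$ for all these $i$.

Let $s(t)=1/(1+e^{-t})$, so that the softmax of $(t,0)$ is $(s(t),1-s(t))$. Take $w_2=q$, and choose $w_1$ with
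$$
s(w_1)=\frac1m\sum_{i\in\mathcal I}s(\cos2\pi qx_i)\ge s(1/2)>\frac35.
$$
Then $\hat\mu_w=0$. Shifting $x$ by $1/(2q)$ modulo 1 changes the sign of the cosine, and $s(t)+s(-t)=1$. Thus $\int_0^1s(\cos2\pi qx)\,dx=1/2$, and $\mu_w^1=s(w_1)-1/2>1/10$. ∎

### A.3 Proof of Corollary 1

Condition on $(x_0,\mathcal I)$, and apply the first inequality of (3) to each $v\in\mathcal N$ with $\delta/N$ in place of $\delta$. With probability at least $1-\delta$, every $v\in\mathcal N$ satisfies
$$
\|\mu_v-\hat\mu_v\|_\infty\le\sqrt{\frac{2\log N+2L+4}{m}}\le\sqrt{\frac{2\log N}{m}}+4T_2.
$$
Passing from $v$ to $w$ changes each of the two means by at most $\varepsilon$. ∎

### A.4 Proof of Theorem 2

Condition as in A.1. For each coordinate $k$ and each sign, replace the sum $Z$ by
$$
F(z_1,\dots,z_\ell)=\sup_{w\in\mathcal W}\ \pm\sum_{i=1}^{\ell}\big(g_w^k(z_i)-\mu_w^k\big).
$$
When only $z_\ell$ varies, $F$ stays in an interval of length 2. So (4) gives
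$$
\mathbb E_{z_\ell}e^{\lambda F}\le e^{\lambda^2/2}\,e^{\lambda\mathbb E_{z_\ell}F}.
$$
The function $\mathbb E_{z_\ell}F$ has the same interval property in each remaining variable. Repeating the step yields $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\ell\lambda^2/2}$. Hence (5) holds with $F-\mathbb EF$ in place of $Z$.

To bound $\mathbb EF$, take an independent copy $z_1',\dots,z_\ell'$ of the points. Then
$$
\mathbb EF\le\mathbb E\sup_w\ \pm\sum_{i=1}^\ell\big(g_w^k(z_i)-g_w^k(z_i')\big)
=\mathbb E\sup_w\sum_{i=1}^\ell\sigma_i\big(g_w^k(z_i)-g_w^k(z_i')\big)
\le4R_\ell\le4R_m.
$$
The first step is Jensen's inequality. The second holds because swapping $z_i$ with $z_i'$ preserves the joint law. The third splits each summand into its four softmax terms. The fourth is Jensen's inequality for the extra sign $\sigma_m$.

With probability at least $1-\delta$, all $2K$ functions $F$ are therefore at most $4R_m+\sqrt{2\ell L}$. Adding the center as in (6) and applying (7) gives the stated bound.

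If $R_m\le A\sqrt m$, then $L>2/3$ and (7) give
$$
\frac{4R_m}{m}\le\frac{4A}{\sqrt m}\le4\sqrt3\,A\sqrt{\frac{L}{2m}}\le7AT_2,
$$
which proves the last assertion. ∎
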